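# The Exact Rate–Delay Region of Monostatic Joint Communication and QCD on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monostatic transmitter sends messages and uses their echo for quickest change detection (QCD). Lim and Seo gave an inner bound on its rate–delay region. We determine the first-order tradeoff, with a converse for all feedback codes. We assume finite alphabets, no input cost, states that the echo can distinguish, and bounded log-likelihood ratios. For a single long block, with delay measured uniformly over change points, the region is a box: capacity and the sensing-only detection speeds can be approached together. We then consider a stream of length-$n$ blocks in which the probability of a false alarm by time $i$ is at most $ie^{-b}$. We give an explicit region for every limit of $b/n$ in $[0,\infty]$. It is a box at zero. At infinity it is the Lim–Seo region, restricted to rates at most the pre-change capacity.

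**Index Terms.** Integrated sensing and communication, quickest change detection, feedback, converse, constant subblock-composition codes.

## I. Introduction

In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment. The best input distributions for the two tasks usually differ. The resulting tradeoff has been studied with sensing measured by distortion [4] and by detection error exponents [5], [6].

When the task is to notice an abrupt event, the natural measure is the delay of quickest change detection [7]–[9]. Seo and Lim [2] brought this measure to ISAC with open-loop codes. Lim and Seo [1], the closest work to ours, treated the monostatic model, where the transmitter can adapt to its echo. Their main theorem assigns one input distribution to each post-change state. Its mutual information limits the rate, and its average Kullback–Leibler divergence limits the detection speed. Their converse covers only their own codebooks, so the optimal region was left open.

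On the sensing side, Veeravalli, Fellouris and Moustakides [3] found the optimal speed when there is no message. Data-efficient QCD [10], [11] shows that expensive measurements can largely be saved until a change is suspected, with no first-order loss in delay. This idea has also been used to schedule sensing in ISAC [12], and we borrow it. The constraints in [10], [11], however, apply only before the change. Messages must also be decoded on time while the change is being detected, and this requirement determines our regions.

Under the assumptions of Sec. II, our contributions are as follows.

1. **A larger achievable region.** Thm. 1 gives a false alarm guarantee in terms of the rate, the block length and the target delays. In the one-block setting of [1], it replaces the inner bound by a box (Cor. 2).
2. **A converse for all codes.** Thm. 2 matches Thm. 1 to first order, uniformly in the ratio of delay to block length. This gives the exact region in every regime (Cor. 1) and shows where the bound of [1] is tight.
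3. **A strategy that spends spare rate on sensing.** The transmitter signals near capacity until it suspects a change. It then uses the surplus of each block within the interval in which it expects to detect.

Pilots and subblocks of adaptive composition come from [1], which builds on [13]. The converse combines a strong converse of Wolfowitz's type [14] with the change of measure used by Lai [9].

*Notation:* Logarithms are natural unless a base is shown. We write $[a:b]=\{a,\dots,b\}$ and $z^+=\max(z,0)$. The set of types of length $L$ on $\mathcal X$ is $\mathcal P_L$, and $\mathcal T_\pi$ is the class of sequences of type $\pi$.

## II. Problem Statement

### A. Channel model

The channel $p(y,\tilde y|x,s)$ is memoryless, with finite alphabets and no input cost. The transmitter observes the echo $Y$, with marginal law $p^{(s)}(y|x)$. The receiver observes $\tilde Y$, with marginal law $W_s(\tilde y|x)$. We do not need the conditional independence of $Y$ and $\tilde Y$ assumed in [1].

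The state is $0$ before an unknown time $\nu$. From $\nu$ on, it is an unknown element $s$ of a finite set $\mathcal S$. The corresponding law is $\mathsf P_\nu^{(s)}$, and $\mathsf P_\infty$ is the law with no change. Put $\mathcal S_0=\mathcal S\cup\{0\}$. Both of the following conditions are also imposed in [1].

**Assumption 1.** For distinct $s,s'\in\mathcal S_0$, some input $x$ has $p^{(s)}(\cdot|x)\ne p^{(s')}(\cdot|x)$.

**Assumption 2.** For each $x$, the laws $p^{(s)}(\cdot|x)$, $s\in\mathcal S_0$, have a common support. On it, $\Lambda^{(s)}(y|x)=\log\frac{p^{(s)}(y|x)}{p^{(0)}(y|x)}$ satisfies $|\Lambda^{(s)}|\le\gamma<\infty$.

### B. Code definition

Time is divided into blocks of length $n$. An $(R,n)$ code consists of

- independent messages $M_1,M_2,\dots$, each uniform on a finite set of size at least $e^{nR}$;
- an encoder that sends $X_i=x_i(M^t,Y^{i-1})$ at time $i$ in block $t$;
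- a decoder that outputs $\hat M_t(\tilde Y^{tn})$ at the end of block $t$;
- a stopping rule $N$ such that, for $i$ in block $t$, the event $\{N=i\}$ is determined by $(M^t,Y^i)$.

Transmission continues after the alarm. The first block, with stopping rule $\min(N,n+1)$, is a code in the sense of [1]. We call it a *one-block code*.

### C. Performance metrics

With $\mathbf m$ ranging over message sequences, define

$$P_e=\sup_{\nu,s,t}\mathsf P_\nu^{(s)}(\hat M_t\ne M_t),\qquad \mathsf{FAR}=\sup_{\mathbf m}\sup_{i\ge1}\frac{\mathsf P_\infty(N\le i\mid\mathbf m)}{i},$$

$$\mathsf{WADD}_s=\sup_{\nu,\mathbf m}\operatorname{ess\,sup}\mathsf E_\nu^{(s)}\big[(N-\nu+1)^+\mid Y^{\nu-1},\mathbf m\big].$$

The condition $\mathsf{FAR}\le\alpha$ implies $\mathsf E_\infty[N\mid\mathbf m]\ge1/(2\alpha)$. For a stream, a bound on this mean alone would be too weak. It would admit a code that almost always stops near the start and otherwise abandons its messages.

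For $\beta\in[0,\infty]$, a nonnegative pair $(R,\Delta)$, with $\Delta=(\Delta_s)_{s\in\mathcal S}$, is *$\beta$-achievable* if there are $(R,n)$ codes and numbers $b_n\to\infty$ such that

$$b_n/n\to\beta,\quad P_e\to0,\quad \mathsf{FAR}\le e^{-b_n},\quad \liminf_n b_n/\mathsf{WADD}_s\ge\Delta_s\ \ (s\in\mathcal S).$$

Let $\mathscr R_\beta$ be the closure of the set of these pairs.

We also consider the one-block problem of [1], where $n\to\infty$ first. Here $(R,\Delta)$ is achievable if, for each $\alpha>0$, there is a sequence of rate-$R$ one-block codes with the following properties.

- The error probability vanishes for each fixed $\nu<\infty$ and $s$.
- $\limsup_n\max_m1/\mathsf E_\infty[N\mid m]\le\alpha$.
- The delays $\mathsf D_s(\alpha)=\limsup_n\mathsf{WADD}_s$ satisfy $\liminf_{\alpha\to0}|\log\alpha|/\mathsf D_s(\alpha)\ge\Delta_s$.

Call the closure $\mathscr R_{\rm one}$. We take the supremum over $\nu$ before the limit in $n$, whereas [1] takes it after. Our requirement is stronger, so our achievability also holds under the definition in [1]. Remark 1 explains why a converse needs this order.

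### D. Supplementary definitions

For an input law $p$, let $I_s(p)$ be the mutual information across $W_s$. Set

$$D_s(x)=D\big(p^{(s)}(\cdot|x)\,\|\,p^{(0)}(\cdot|x)\big),\quad D_s(p)=\sum_xp(x)D_s(x),\quad D_s^*=\max_xD_s(x),$$

$$C_s=\max_pI_s(p),\qquad \bar C_s=\min(C_0,C_s),\qquad C=\min_{s\in\mathcal S_0}C_s.$$

For $s\in\mathcal S$ we have $0<D_s^*\le\gamma$. We assume $C>0$ throughout. For $r\le C_s$, let

$$\Gamma_s(r)=\max\{D_s(p):I_s(p)\ge r\}.$$

For real $R\le\bar C_s$, $0<u\le1$ and $d\ge0$, define $G_s(0,R)=0$ and

$$G_s(u,R)=u\,\Gamma_s\Big(\bar C_s-\frac{\bar C_s-R}{u}\Big),\qquad F_s(d,R)=\lfloor d\rfloor\,\Gamma_s(R)+G_s(d-\lfloor d\rfloor,R).\tag{1}$$

The argument of $\Gamma_s$ in $G_s$ is the rate that a fraction $u$ of a block must carry when the remainder carries rate $\bar C_s$. The following facts are proved in App. B.

**Lemma 1.**

(i) $F_s$ is continuous, nondecreasing in $d$ and nonincreasing in $R$, and
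$$d\,\Gamma_s(R)\le F_s(d,R)\le\min\{dD_s^*,\ d\,\Gamma_s(R)+D_s^*\}.$$
We have $\Gamma_s(R)>0$ for $R<\bar C_s$. Also $F_s(d,R)=dD_s^*$ if $R=0$, or if $R>0$ and $d\le1-R/\bar C_s$.

(ii) If $R'\le R<\bar C_s$, then $F_s(d,R')\le\frac{\bar C_s-R'}{\bar C_s-R}F_s(d,R)$.

(iii) If finitely many $u_t\in[0,1]$ sum to $d$, then $\sum_tG_s(u_t,R)\ge F_s(d,R)$.

(iv) If $d'>d$ and $R'<R\le\bar C_s$, then $F_s(d',R')>F_s(d,R)$.

## III. Main Results

The first two theorems show that a delay of about $T$ in state $s$ corresponds to $\log(1/\mathsf{FAR})\approx nF_s(T/n,R)$. In both, the constants depend only on the channel, $R$ and $\epsilon$. No relation between $T$ and $n$ is required.

**Theorem 1 (Achievability).** Let $0\le R<C$ and $0<\epsilon<1$. There are $n_0$ and $c>0$ such that, for all $n\ge n_0$ and all integers $T_s\ge n_0$, $s\in\mathcal S$, some $(R,n)$ code satisfies

$$P_e\le e^{-cn},\qquad \mathsf{WADD}_s\le(1+\epsilon)T_s\quad(s\in\mathcal S),$$

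$$\log\frac1{\mathsf{FAR}}\ge(1-\epsilon)\min_{s\in\mathcal S}nF_s(T_s/n,R).$$

**Theorem 2 (Converse).** Let $0\le R<C$ and $0<\epsilon<1$. There are $n_0$ and $c>0$ such that, for all integers $n,T\ge n_0$ and each $s\in\mathcal S$, every $(R,n)$ code with $P_e\le c$ and $\mathsf{WADD}_s\le(1-\epsilon)T$ satisfies

$$\log\frac1{\mathsf{FAR}}\le(1+\epsilon)\,nF_s(T/n,R).$$

Thm. 1 is proved in Sec. IV and Thm. 2 in App. A. The two corollaries below are proved in App. D.

**Corollary 1 (Exact regions).** A nonnegative pair $(R,\Delta)$ lies in $\mathscr R_\beta$ if and only if $R\le C$ and, for every $s$ with $\Delta_s>0$,

$$\begin{cases}\Delta_s\le D_s^*,&\beta=0,\\ F_s(\beta/\Delta_s,R)\ge\beta,&0<\beta<\infty,\\ \Delta_s\le\Gamma_s(R),&\beta=\infty.\end{cases}$$

**Corollary 2 (One block).**
$$\mathscr R_{\rm one}=\Big[0,\ \min_{s\in\mathcal S}C_s\Big]\times\prod_{s\in\mathcal S}[0,D_s^*].$$

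For comparison, the closure of the inner bound in [1, Thm. 1] is

$$\Big\{(R,\Delta):R\le\min_{s\in\mathcal S}C_s,\ \ \Delta_s\le\Gamma_s(R)\text{ for all }s\Big\}.\tag{2}$$

Cor. 2 replaces $\Gamma_s(R)$ by $D_s^*$ at every rate. It is therefore a strict improvement whenever (2) shows any tradeoff. This is consistent with the partial converse of [1], which fixes the codebook design.

Cor. 1 gives (2) an operational meaning. Once the pre-change channel is also required to support the rate, (2) is the exact region when detection lasts many blocks.

Between the extremes, the full speed $D_s^*$ is available whenever $\beta\le D_s^*(1-R/\bar C_s)$. Now suppose $R<C$ and $\Gamma_s(R)<D_s^*$. Concavity gives $\Gamma_s(r)>\Gamma_s(R)$ for $r<R$, so $F_s(d,R)>d\,\Gamma_s(R)$ for every noninteger $d$. Thus, for finite $\beta$, the speed in (2) is strictly suboptimal whenever $\beta/\Gamma_s(R)$ is not an integer.

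**Remark 1.** If $\sup_\nu$ is taken after $n\to\infty$, no finite bound on the speed holds. Begin the block with $g=\lceil\log_2n\rceil$ rounds of pilots, each of fixed length and each identifying the state with error at most $1/4$. Stop at the first nonzero estimate, and put $N=n+1$ if there is none. Then $\mathsf E_\infty N\ge n(3/4)^g\to\infty$. For fixed $\nu$, the conditional delay is at most a constant independent of $\nu$ and $n$, plus $(n+1)4^{\nu-g}\to0$. This rule ignores changes after time $O(\log n)$, and our order of limits excludes it.

## IV. Achievability

First choose $R_1\in(R,C)$ close to $R$, and put $R_2=(R+R_1)/2$. Then choose $0<\delta\le\epsilon/4$. These choices can be made so that, for every $s\in\mathcal S$,

$$(1-2\delta)\Big(1-\frac{2\delta(1+\gamma)}{\Gamma_s(R_1)}\Big)\frac{\bar C_s-R_1}{\bar C_s-R}\ge1-\frac\epsilon2,\tag{3}$$

$$(1-2\delta)\big(R_1-\delta-3\delta\log|\mathcal X|\big)\ge R_2.\tag{4}$$

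Next choose $\eta$ so that the echoes of $\eta$ copies of each input identify any constant state in $\mathcal S_0$ with error probability at most $\delta^3/2$. Assumption 1 and the law of large numbers allow this.

Finally choose $L$, and put $\ell=L+\eta|\mathcal X|$. We take $L$ large enough that

- $L\ge(1-\delta)\ell$ and $e^{-L\delta^2/(2\gamma^2)}\le\delta^3/2$;
- every input law has a type in $\mathcal P_L$ whose values of all $I_s$ and $D_s$ are within $\delta$ of its own;
- Lemma 3 below applies.

None of these parameters depends on $n$ or on the $T_s$.

### A. Proposed joint communication and QCD strategy

**Subblocks and pilots.** Each block contains $k=\lfloor n/\ell\rfloor$ subblocks, followed by fewer than $\ell$ fixed filler symbols. A subblock consists of the $\eta|\mathcal X|$ pilots and then $L$ data symbols. We take $n_0$ large enough that $k\ge1/\delta$. Then

$$Lk\ge(1-2\delta)n.\tag{5}$$

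Number the subblocks $j=1,2,\dots$ across blocks. The pilots of subblock $j$ give an estimate $\hat S_j\in\mathcal S_0$.

**Codebook.** There is a word $\mathbf x_j(m|\pi)\in\mathcal T_\pi$ for each $j\in[1:k]$, message $m$ and type $\pi\in\mathcal P_L$. All blocks use the same codebook, with $j$ read modulo $k$. Lemma 3 supplies the codebook and the decoder.

**Sensing plans.** For $s\in\mathcal S_0$, fix a type $\pi_s^*$ with $I_s(\pi_s^*)\ge C_s-\delta$. For $s\in\mathcal S$ and $0<u\le1$, put $r_s(u)=\bar C_s-(\bar C_s-R_1)/u$, and fix a type $\pi_{s,u}$ with

$$I_s(\pi_{s,u})\ge r_s(u)-\delta,\qquad D_s(\pi_{s,u})\ge\Gamma_s(r_s(u))-\delta.\tag{6}$$

Let $K_s=\lceil T_s/\ell\rceil$ and $J_s(a)=[a+1:a+K_s]$. The plan for a change to $s$ just after subblock $a$ is

$$\pi_s(a,j)=\begin{cases}\pi_{s,u},&j\in J_s(a),\\ \pi_s^*,&\text{otherwise.}\end{cases}$$

Here $u$ is the fraction of the subblocks in the block containing $j$ that lie in $J_s(a)$.

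**Encoding.** For each $s\in\mathcal S$, the transmitter keeps a statistic $V_j^{(s)}$, starting from $V_0^{(s)}=0$. Let $a_j^{(s)}=\max\{i\le j:V_i^{(s)}=0\}$. After the pilots of subblock $j$, it selects

$$\Pi_j=\begin{cases}\pi_0^*,&\hat S_j=0,\\ \pi_s(a_{j-1}^{(s)},j),&\hat S_j=s\in\mathcal S,\end{cases}$$

and sends $\mathbf x_j(M_t|\Pi_j)$, where $t$ is the current block.

Let $\Lambda_j^{(s)}$ be the sum of $\Lambda^{(s)}(Y_i|X_i)$ over these $L$ symbols. Put $B_j^{(s)}=0$ if both $\hat S_j=s$ and $\Lambda_j^{(s)}\ge L(D_s(\Pi_j)-\delta)$. Otherwise put $B_j^{(s)}=1$. The statistic follows a recursion of Page's type [7]:

$$V_j^{(s)}=\big(V_{j-1}^{(s)}+\delta-B_j^{(s)}\big)^+.$$

**Quickest change detection.** The alarm is raised at the end of the first subblock $j$ with $j-a_j^{(s)}=K_s$ for some $s$. Encoding and the recursions continue unchanged afterwards.

Thus a plan remains active only while it produces nearly the evidence it predicts, and the alarm sounds when a plan is completed.

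Let $j_\nu$ be the first subblock that starts at or after $\nu$. The next lemma is proved in App. C.

**Lemma 2.** Let $j\ge j_\nu-1$ and $g\ge1$. Under $\mathsf P_\nu^{(s)}$, condition on the messages and on the history before subblock $j+1$. The probability that $V_i^{(s)}=0$ for some $i\ge j+g$ is at most $\delta^{\max(1,\delta g)}$.

### B. Communication probability of error analysis

Call subblock $j$ *pure* if a single state $s_j$ holds throughout it. At most one subblock is not pure. For a given block, define

$$\mathcal I=L\sum_{j\text{ pure}}I_{s_j}(\Pi_j),$$

where the sum is over the subblocks of that block. The receiver need not be told the states or the types.

**Lemma 3.** For every sufficiently large $L$ there is $c_1>0$ with the following property. For all large $n$, there are a codebook with $\lceil e^{nR}\rceil$ messages and a decoder, using only the outputs of the current block, such that

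$$\mathsf P(\hat M\ne m,\ \mathcal I\ge nR_2\mid M=m)\le e^{-c_1n}.$$

This holds for every $m$, every state sequence allowed by the model, and every rule that selects the types causally from the echoes.

*Proof.* Put $\xi=(R_2-R)/3$ and $A=(L+1)^{|\mathcal X|}$. Let $w$ be the smallest positive value of any $W_s(\tilde y|x)$. For $2\lceil e^{nR}\rceil$ messages, draw all words independently and uniformly from their type classes.

With $\tilde{\mathbf y}_j$ the data outputs of subblock $j$ and $0/0=0$, let

$$\psi_j(m)=1+\sum_{s\in\mathcal S_0}\sum_{\pi\in\mathcal P_L}\frac{W_s^L(\tilde{\mathbf y}_j\mid\mathbf x_j(m|\pi))}{(\pi W_s)^L(\tilde{\mathbf y}_j)}.$$

The decoder looks for a unique $m$ with $\sum_j\log\psi_j(m)\ge n(R+2\xi)$.

First fix a state sequence and a deterministic type sequence $\pi^k$ with $\mathcal I\ge nR_2$. The score of the true message is at least the sum, over the data symbols of pure subblocks, of

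$$\log\frac{W_{s_j}(\tilde Y_i|x_i)}{\pi_jW_{s_j}(\tilde Y_i)}.$$

Given the codebook, these terms are independent and their means sum to $\mathcal I$. They lie in $[\log w,\log L]$, because $\pi_j(x_i)\ge1/L$. By Hoeffding's inequality, the true message misses the threshold with probability at most $\exp(-2n\xi^2/\log^2(L/w))$.

The uniform law on $\mathcal T_\pi$ is at most $A\pi^L$ pointwise, and $|\mathcal P_L|\le A$. For a wrong message, the factors $\psi_j$ are therefore independent given the output, each with mean at most $A_1=1+|\mathcal S_0|A^2$. By Markov's inequality and a union bound, some wrong message reaches the threshold with probability at most $4A_1^{n/L}e^{-2n\xi}$.

There are at most $(1+n|\mathcal S|)A^{n/L}$ pairs of state and type sequences. For large $L$,

$$\frac{\log A}{L}\le\frac{\xi^2}{\log^2(L/w)},\qquad \frac{\log(AA_1)}{L}\le\xi.$$

Hence the *sum* of the error probabilities over all pairs with $\mathcal I\ge nR_2$, averaged over messages and codebooks, is at most

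$$(1+n|\mathcal S|)\big(e^{-n\xi^2/\log^2(L/w)}+4e^{-n\xi}\big).$$

Fix a codebook that meets this bound and discard the worse half of its messages. For each remaining message, the sum is at most $e^{-c_1n}$, for some $c_1>0$ and all large $n$.

Now let the types be chosen causally. On $\{\Pi^k=\pi^k\}$, the input is the fixed word determined by $(m,\pi^k)$. Each pair of output sequences in this event has the same probability as under the deterministic choice $\pi^k$. So $\mathsf P(\hat M\ne m,\Pi^k=\pi^k\mid M=m)$ is at most the error probability of that choice. Summing over $\pi^k$ with $\mathcal I\ge nR_2$ proves the lemma. ∎

Fix $\nu$, $s$, the messages and a block. It suffices to take $\nu$ finite, since a change after the block does not affect it. Consider two events.

- $\mathcal E_1$: more than $\delta k$ pure subblocks of the block have $\hat S_j\ne s_j$.
- $\mathcal E_2$: $V_j^{(s)}=0$ for some $j\ge j_\nu-1+\lceil\delta k\rceil$.

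The pilot estimates are independent, so $\mathsf P(\mathcal E_1)\le e^{-\delta^2k/2}$ by Hoeffding's inequality. Lemma 2 gives $\mathsf P(\mathcal E_2)\le\delta^{\delta^2k}$.

Suppose neither event occurs. Then $V^{(s)}$ has a last zero $a$, and $[j_\nu:a]$ has at most $\delta k$ elements. Let $u$ be the fraction of the block's subblocks in $J_s(a)$. Put $\bar r_j=r_s(u)$ for these subblocks and $\bar r_j=\bar C_s$ for the others. Then

$$\sum_j\bar r_j\ge kR_1,\qquad \bar r_j\le\bar C_s\le\log|\mathcal X|.$$

Every pure, correctly estimated subblock outside $[j_\nu:a]$ satisfies $I_{s_j}(\Pi_j)\ge\bar r_j-\delta$. There are two cases.

- If $j<j_\nu$, the subblock uses $\pi_0^*$ in state $0$, and $C_0\ge\bar C_s\ge\bar r_j$.
- If $j\ge j_\nu$ and $j>a$, it uses $\pi_s(a,j)$ in state $s$. The claim follows from (6) or from the choice of $\pi_s^*$.

At most $2\delta k+1\le3\delta k$ subblocks remain, and each contributes at least zero to $\mathcal I$. By (4) and (5),

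$$\mathcal I\ge Lk\big(R_1-\delta-3\delta\log|\mathcal X|\big)\ge nR_2.\tag{7}$$

Applying Lemma 3 conditionally on the earlier blocks gives

$$P_e\le e^{-c_1n}+e^{-\delta^2k/2}+\delta^{\delta^2k}\le e^{-cn}$$

for suitable $c>0$ and $n_0$, uniformly in the $T_s$.

### C. QCD analysis

Put $b=\min_snF_s(T_s/n,R)$.

**Lemma 4.** For large $n_0$, $\mathsf{FAR}\le e^{-(1-\epsilon)b}$.

*Proof.* Suppose state $s$ raises the alarm at subblock $a+K_s$. Then $V_a^{(s)}=0$ and $V^{(s)}$ is positive on $J_s(a)$. Hence $\sum_{j\in J_s(a)}(\delta-B_j^{(s)})>0$, so fewer than $\delta K_s$ of these subblocks have $B_j^{(s)}=1$.

Let $u_t$ be the fraction of the subblocks of block $t$ in $J_s(a)$, so that $\sum_tu_t=K_s/k$. Take $j\in J_s(a)$ in block $t$. If $B_j^{(s)}=0$, then $\Pi_j=\pi_{s,u_t}$, and (6) gives

$$\Lambda_j^{(s)}\ge L\big(\Gamma_s(r_s(u_t))-2\delta\big).$$

Otherwise $\Lambda_j^{(s)}\ge-L\gamma\ge L(\Gamma_s(r_s(u_t))-2\gamma)$. Therefore

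$$\begin{aligned}\sum_{j\in J_s(a)}\Lambda_j^{(s)}&\ge Lk\sum_tG_s(u_t,R_1)-2\delta(1+\gamma)LK_s\\ &\overset{(a)}\ge Lk\,F_s(K_s/k,R_1)\Big(1-\frac{2\delta(1+\gamma)}{\Gamma_s(R_1)}\Big)\\ &\overset{(b)}\ge(1-\epsilon/2)\,b.\end{aligned}$$

Step $(a)$ uses Lemma 1(i) and (iii). Step $(b)$ uses $K_s/k\ge T_s/n$, Lemma 1(i) and (ii), (3) and (5).

For fixed $a$, $s$ and $\mathbf m$, the exponential of the left side has mean one under $\mathsf P_\infty$. At most $i|\mathcal S|$ windows $J_s(a)$ end by time $i$. Markov's inequality gives

$$\mathsf P_\infty(N\le i\mid\mathbf m)\le i\,|\mathcal S|\,e^{-(1-\epsilon/2)b}.$$

Since $b\ge n_0\min_s\Gamma_s(R)$, we have $|\mathcal S|\le e^{\epsilon b/2}$ for large $n_0$. ∎

**Lemma 5.** For large $n_0$, $\mathsf{WADD}_s\le(1+\epsilon)T_s$ for all $s$.

*Proof.* Condition on the messages and $Y^{\nu-1}$. Divide the subblocks from $j_\nu$ on into consecutive groups of $K_s$. Let $H$ be the index of the first group throughout which $V^{(s)}$ is positive. The alarm has sounded by the end of that group. By Lemma 2, each group has this property with conditional probability at least $1-\delta$. Thus $\mathsf EH\le1/(1-\delta)$.

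Subblock $j_\nu-1$, if it exists, ends by time $\nu-1+\ell$. The next $K$ subblocks, with filler, take at most $\ell(K+K/k+1)$ symbols. Since $1/k\le\delta$, the conditional mean delay is at most

$$2\ell+\frac{1+\delta}{1-\delta}(T_s+\ell)\le2\ell+\Big(1+\frac{2\epsilon}3\Big)(T_s+\ell).$$

This is at most $(1+\epsilon)T_s$ for large $n_0$. ∎

This completes the proof of Thm. 1.

## V. Numerical Examples

### A. Binary channel example

We use the binary example of [1], with quantities in bits. The data channel is a state-independent Z-channel with crossover probability $0.2$. For $q=p(1)$,

$$I(p)=H_2(0.8q)-qH_2(0.2),\qquad D_1(p)\approx0.2217q,\qquad D_2(p)\approx0.2217(1-q),$$

where $H_2$ is the binary entropy function. The capacity is $C\approx0.618$, attained at $q\approx0.436$.

At capacity, (2) gives speeds of about $(0.097,0.125)$. Cor. 2 gives about $(0.222,0.222)$. The first-order delays are shorter by factors of about $2.3$ and $1.8$.

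For a stream at $R=0.5$, the table shows the speed $F_1(d,R)/d$ at a delay of $d$ blocks, as a fraction of $D_1^*$. The bound (2) gives $0.68$ throughout.

| $d$ | $\le0.19$ | 0.25 | 0.5 | 1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| $F_1(d,R)/(dD_1^*)$ | 1 | 0.93 | 0.79 | 0.68 | 0.73 | 0.72 | 0.68 |

The speed is not monotone in $d$, because each new block brings new spare rate.

### B. A dedicated sensing symbol

Let $\mathcal X=\{0,1,*\}$ and $\mathcal S=\{1\}$. In either state, inputs $0$ and $1$ reach the receiver without noise, and $*$ produces a uniform bit. Only the echo of $*$ depends on the state.

Then $C=\log2$ and $\Gamma_1(r)=D_1^*(1-r/C)$ on $[0,C]$. For $0<R<C$, (1) gives $G_1(u,R)=D_1^*\min(u,1-R/C)$. By Cor. 1, the least normalized delay $\beta/\Delta_1$ in $\mathscr R_\beta$, for $0<\beta<\infty$, is

$$\frac{\beta}{D_1^*}+\frac RC\left(\left\lceil\frac{\beta}{D_1^*(1-R/C)}\right\rceil-1\right).$$

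It jumps by $R/C$ each time detection needs the spare symbols of one more block.

## VI. Discussion

In this model, the first-order cost of communication to detection comes from the deadlines of the messages. There is no such cost when detection fits within the spare part of one block. When detection spans many blocks, the cost is the one found by Lim and Seo. The function $F_s$ describes the whole transition.

We have not treated second-order terms or error probabilities bounded away from zero. Input costs, and hence the power-constrained Gaussian examples of [1], are also outside our model.

## Appendix A: Proof of Theorem 2

We first show that reliable decoding constrains the inputs actually sent, even with feedback.

**Lemma 6.** Fix $\xi>0$, an $(R,n)$ code with any $R\ge0$, a state sequence and a block $t$. Suppose a fixed set of $un\ge1$ positions of the block is in state $s\in\mathcal S_0$, and any remaining positions are in state $s'\in\mathcal S_0$. Let $\hat\pi$ be the type of the inputs on the fixed set. Then

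$$\mathsf P\big(uI_s(\hat\pi)+(1-u)C_{s'}<R-3\xi\big)\le P_e+\zeta_n,$$

where $\zeta_n\to0$ depends only on $n$, $\xi$ and the channel.

*Proof.* Fix a type $\pi$ that satisfies the inequality inside the probability. Let $q^*$ be the capacity-achieving output law of $W_{s'}$. It satisfies $D(W_{s'}(\cdot|x)\|q^*)\le C_{s'}$ for all $x$ [15, Thm. 4.5.1].

Put $q_i^0=\pi W_s$ on the fixed set and $q_i^0=q^*$ elsewhere. With $s_i$ the state at time $i$, let

$$q_i=e^{-\xi}q_i^0+(1-e^{-\xi})\,\mathrm{Unif},\qquad Z=\sum_{i\text{ in block }t}\log\frac{W_{s_i}(\tilde Y_i|X_i)}{q_i(\tilde Y_i)}.$$

The summands are bounded in absolute value by a constant $A_2$ depending only on $\xi$ and the channel. Given the messages and the past, the $i$th summand has mean at most $D(W_{s_i}(\cdot|X_i)\|q_i^0)+\xi$. On $\{\hat\pi=\pi\}$, these conditional means sum to less than $n(R-2\xi)$. The Azuma–Hoeffding inequality gives

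$$\mathsf P\big(\hat\pi=\pi,\ Z>n(R-\xi)\big)\le e^{-n\xi^2/(8A_2^2)}.$$

Define a law $\mathsf P'$ by changing the channel in block $t$ only. Draw $\tilde Y_i\sim q_i$ independently of the messages and the past. Then draw $Y_i$ from its original conditional law given $(\tilde Y_i,X_i,s_i)$, chosen arbitrarily where undefined.

Up to time $tn$, each outcome with positive $\mathsf P$-probability has probability ratio $\mathsf P/\mathsf P'=e^Z$. Under $\mathsf P'$, $\tilde Y^{tn}$ is independent of $M_t$. Hence

$$\mathsf P\big(\hat M_t=M_t,\ Z\le n(R-\xi)\big)\le e^{n(R-\xi)}e^{-nR}=e^{-n\xi}.$$

Add the two bounds, sum over $\pi$, and add $\mathsf P(\hat M_t\ne M_t)$. This proves the lemma with $\zeta_n=(n+1)^{|\mathcal X|}(e^{-n\xi^2/(8A_2^2)}+e^{-n\xi})$. ∎

To prove the theorem, put $d=T/n$, $f=d-\lfloor d\rfloor$ and $b=nF_s(d,R)$. By Lemma 1(i), $b\ge T\Gamma_s(R)>0$. Let $\xi=\epsilon(C-R)/12$.

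Choose $\nu$, and with it the window $J=[\nu:\nu+T-1]$, by the first rule that applies.

1. If $d\le1-R/\bar C_s$, take $\nu=1$.
2. If $f=0$ or $C_s\le C_0$, take $\nu=1$.
3. Otherwise take $\nu=n(1-f)+1$.

In all cases $\nu+T-1\le\kappa T$, where $\kappa=1+C/(C-R)$. We work under $\mathsf P_\nu^{(s)}$ with random messages.

In cases 2 and 3, $J$ consists of $\lfloor d\rfloor$ whole blocks and, if $f>0$, a fraction $f$ of one more block. The rest of that block is in a state of capacity $\bar C_s$.

Call a block that meets $J$ *bad* if the event of Lemma 6 occurs for its positions in $J$. Let $U$ count the positions of $J$ in bad blocks. Then $\mathsf EU\le(P_e+\zeta_n)T$.

A block that is not bad, and has a fraction $u$ in $J$, satisfies $I_s(\hat\pi)\ge\bar C_s-(\bar C_s-R+3\xi)/u$. It contributes at most $nG_s(u,R-3\xi)$ to $\sum_{i\in J}D_s(X_i)$. By Lemma 1(ii),

$$\sum_{i\in J}D_s(X_i)\le nF_s(d,R-3\xi)+\gamma U\le(1+\epsilon/4)b+\gamma U.\tag{8}$$

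In case 1 we have $b=TD_s^*$, so the final bound in (8) holds with $U=0$.

Let $\Lambda_J=\sum_{i\in J}\Lambda^{(s)}(Y_i|X_i)$. The difference $\Lambda_J-\sum_{i\in J}D_s(X_i)$ is a sum of martingale differences, with variance at most $\gamma^2T$. By (8) and the inequalities of Markov and Chebyshev,

$$\mathsf P_\nu^{(s)}\big(\Lambda_J>(1+3\epsilon/4)b\big)\le\frac{4\gamma(P_e+\zeta_n)}{\epsilon\,\Gamma_s(R)}+\frac{16\gamma^2}{\epsilon^2\,\Gamma_s(R)^2\,T}\le\frac\epsilon4$$

for small $c$ and large $n_0$.

On the $\sigma$-field generated by the messages and $Y^{\nu+T-1}$, the density of $\mathsf P_\nu^{(s)}$ with respect to $\mathsf P_\infty$ is $e^{\Lambda_J}$. Suppose that $\mathsf{FAR}<e^{-(1+\epsilon)b}$. Then, for large $n_0$,

$$\begin{aligned}\mathsf P_\nu^{(s)}(N<\nu+T)&\le\frac\epsilon4+e^{(1+3\epsilon/4)b}\,\mathsf P_\infty(N<\nu+T)\\ &\le\frac\epsilon4+\kappa Te^{-\epsilon T\Gamma_s(R)/4}\le\frac\epsilon2.\end{aligned}$$

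It follows that $\mathsf{WADD}_s\ge\mathsf E_\nu^{(s)}(N-\nu+1)^+\ge(1-\epsilon/2)T$. This contradicts the hypothesis. ∎

## Appendix B: Proof of Lemma 1

Put $h(z)=\Gamma_s(\bar C_s-z)$ for $z\ge0$, and $\sigma=\bar C_s-R$. Then $G_s(u,R)=uh(\sigma/u)$.

Since $I_s$ is concave and $D_s$ is linear, $h$ is concave. It is also nonnegative and nondecreasing, and equals $D_s^*$ for $z\ge\bar C_s$. It is continuous, with continuity at zero following from compactness of the simplex. Concavity gives $h(z)>0$ for $z>0$, and

$$h(\lambda z)\le\lambda h(z)\qquad(\lambda\ge1).\tag{9}$$

(i) Since $h$ is bounded and continuous, $G_s$ is jointly continuous, including at $u=0$. It is nonincreasing in $R$, and nondecreasing in $u$ by (9). These properties pass to $F_s$ because $G_s(1,R)=\Gamma_s(R)$. The remaining claims follow from $h(\sigma)\le h(\sigma/u)\le D_s^*$, where the second inequality is an equality if $\sigma/u\ge\bar C_s$.

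(ii) Apply (9) to each term of (1).

(iii) The function $G_s(\cdot,R)$ is concave, being a perspective of $h$. If two of the $u_t$ lie in $(0,1)$, move them apart, keeping their sum fixed, until one reaches $0$ or $1$. This does not increase $\sum_tG_s(u_t,R)$. After finitely many steps, at most one $u_t$ lies in $(0,1)$, and the sum equals $F_s(d,R)$.

(iv) By monotonicity, we may decrease $d'$ so that $\lfloor d'\rfloor=\lfloor d\rfloor$. Let $f<f'$ be the fractional parts. It suffices to show $G_s(f',R')>G_s(f,R)$. The left side is positive, so we may assume the right side is too. Choose $\lambda>1$ with $\lambda f\le f'$ and $\lambda\sigma\le\bar C_s-R'$. Then

$$G_s(f',R')\ge\lambda f\,h\Big(\frac{\lambda\sigma}{\lambda f}\Big)=\lambda\,G_s(f,R)>G_s(f,R).\qquad∎$$

## Appendix C: Proof of Lemma 2

Omit the superscript $s$. Fix $i\ge j_\nu$ and condition on the messages and the history before subblock $i$. The pilot estimate is wrong with probability at most $\delta^3/2$.

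Given the pilot echoes as well, $\Lambda_i$ is a sum of $L$ independent terms in $[-\gamma,\gamma]$, with mean $LD_s(\Pi_i)$. By Hoeffding's inequality, it falls more than $L\delta$ below its mean with probability at most $\delta^3/2$. So $B_i=1$ has conditional probability at most $\delta^3$.

For $i\ge j$, put $\Sigma_i=B_{j+1}+\dots+B_i$ and $Z_i=\delta^{-2\Sigma_i+\delta(i-j)}$. Since $\delta<1/e$,

$$\mathsf E[\delta^{-2B_i}\mid\text{past}]\le1+\delta\le\delta^{-\delta}\qquad(i>j).$$

Thus $Z_i$ is a nonnegative supermartingale with $Z_j=1$.

The recursion gives $V_i\ge\delta(i-j)-\Sigma_i$. If $V_i=0$ for some $i\ge j+g$, then the integer $\Sigma_i$ is at least $\delta(i-j)>0$. Therefore

$$Z_i\ge\delta^{-\Sigma_i}\ge\delta^{-\max(1,\delta g)}.$$

The maximal inequality for nonnegative supermartingales completes the proof. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* The stated sets are closed, by Lemma 1(i). Below, $R'$ is any number in $[0,R)$ if $R>0$, and $R'=0$ if $R=0$.

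Suppose $(R,\Delta)$ is $\beta$-achievable. Apply Lemma 6 with $u=1$ to a first block that lies wholly in one state of $\mathcal S_0$. This gives $R\le C$.

Fix $s$ with $\Delta_s>0$ and $\epsilon<1/2$, and put $T=\lceil b_n/((1-2\epsilon)\Delta_s)\rceil$. For large $n$ we have $\mathsf{WADD}_s\le(1-\epsilon)T$. An $(R,n)$ code is also an $(R',n)$ code, and $R'<C$. Thm. 2 therefore gives

$$b_n\le(1+\epsilon)\,nF_s(T/n,R').$$

For $\beta=0$ or $\beta=\infty$, use the respective upper bound in Lemma 1(i). For $0<\beta<\infty$, use continuity of $F_s$. Letting $n\to\infty$, then $\epsilon\to0$ and $R'\to R$, gives the stated condition.

Conversely, let $(R,\Delta)$ satisfy the conditions. Take any $b_n\to\infty$ with $b_n/n\to\beta$. If $\Delta_s>0$, choose $0<\Delta_s'<\Delta_s$. If $\Delta_s=0$, choose $\Delta_s'=\Gamma_s(R')/2$. With $T_s=\lceil b_n/\Delta_s'\rceil$, we have

$$\liminf_n\frac{nF_s(T_s/n,R')}{b_n}>1.$$

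This follows from Lemma 1(i) if $\Delta_s=0$, $R=0$ or $\beta\in\{0,\infty\}$. Otherwise it follows from Lemma 1(iv) and continuity.

For small $\epsilon$ and large $n$, Thm. 1 now gives rate $R'$, $\mathsf{FAR}\le e^{-b_n}$, vanishing error probability, and limiting speeds at least $\Delta_s'/(1+\epsilon)$. Any smaller speeds are achievable as well. Taking the closure proves the claim. ∎

*Proof of Corollary 2.* Let $R<\min_{s\in\mathcal S}C_s$. Run the construction of Sec. IV with $\bar C_s$ replaced by $C_s$ and $C$ replaced by $\min_{s\in\mathcal S}C_s$. Lemmas 1–5 hold with the same proofs.

The inequality $C_0\ge\bar C_s$ was used only for pre-change subblocks in the derivation of (7). For fixed $\nu$ there are at most $\nu$ of these, and we count them among the remaining subblocks. Since $2\delta k+1+\nu\le3\delta k$ for large $n$, (7) still holds. The error probability therefore vanishes for each fixed $\nu$ and $s$.

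Take
$$T_s=\max\left\{n_0,\left\lceil\frac{\log(2/\alpha)}{(1-\epsilon)D_s^*}\right\rceil\right\}.$$
For large $n$, Lemma 1(i) gives $nF_s(T_s/n,R)=T_sD_s^*$, so $\mathsf{FAR}\le\alpha/2$. If also $n\ge2/\alpha$, then

$$\mathsf E_\infty[\min(N,n+1)\mid m]\ge\sum_{i=0}^n(1-i\alpha/2)^+\ge1/\alpha.$$

Truncation does not increase the delay. The speeds $(1-\epsilon)D_s^*/(1+\epsilon)$ are thus achievable at rate $R$, and taking the closure gives the whole box.

For the converse, Lemma 6 with $\nu=1$ and $u=1$ gives $R\le C_s$ for each $s\in\mathcal S$. Its proof uses only the error probability under the given state sequence.

For the speeds we use [3, Thm. 1]. Under Assumptions 1 and 2, it states that the infimum of Lorden's delay in state $s$, over all causal input policies and stopping rules with $\mathsf E_\infty N\ge\theta$, is at least $(1+o(1))\log\theta/D_s^*$ as $\theta\to\infty$. That paper takes the first input to be uniform. This can be arranged by prepending one ignored symbol, which adds at most one to the delay.

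A one-block code with a fixed message, continued with arbitrary inputs, is such a procedure. For large $n$ it has $\mathsf E_\infty N\ge1/(2\alpha)$. Hence $\mathsf D_s(\alpha)\ge(1+o(1))|\log\alpha|/D_s^*$ as $\alpha\to0$, and so $\Delta_s\le D_s^*$. ∎

## References

[1] S. H. Lim and D. Seo, "On the fundamental tradeoff of joint communication and QCD: The monostatic case," arXiv:2512.08332, 2025.

[2] D. Seo and S. H. Lim, "On the fundamental tradeoff of joint communication and quickest change detection with state-independent data channels," arXiv:2401.12499, 2024.

[3] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, 2024; arXiv:2310.17223.

[4] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, 2024.

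[5] H. Joudeh and F. M. J. Willems, "Joint communication and binary state detection," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[6] M.-C. Chang, S.-Y. Wang, T. Erdoğan, and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963, 2022.

[7] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[8] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[9] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

[10] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, 2013; arXiv:1211.3729.

[11] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

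[12] S. B. Hashemi Natanzi and B. Tang, "Sense less, miss less: Evidence-driven sensing schedules for ISAC," arXiv:2611.00439, 2026.

[13] A. Tandon, M. Motani, and L. R. Varshney, "Subblock-constrained codes for real-time simultaneous energy and information transfer," *IEEE Trans. Inf. Theory*, 2016.

[14] J. Wolfowitz, *Coding Theorems of Information Theory*, 2nd ed. Springer, 1964.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
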